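# A Short Convergence Proof for Nonconvex Low-Rank ADMM With Two Dual Variables Under a Penalty Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhang et al. proposed an alternating direction method of multipliers (ADMM) with two dual variables for nonconvex low-rank matrix recovery. Their main theorem states that the iterates have finite length and converge to a critical point when the regularizer is proper, lower semicontinuous, and coercive, and a potential function has the Kurdyka–Łojasiewicz (KŁ) property. We give a short, self-contained proof under these assumptions and one condition on the penalty parameter. After the dual variables are eliminated, the method decreases the original objective plus a quadratic form. A single identity gives both the descent and the boundedness, for exact and linearized updates alike, and the KŁ property is needed only for the objective at one point. The penalty condition is absent from the printed theorem but cannot be deleted, as a scalar two-cycle shows. It holds above an explicit threshold, and it is implied by the descent lemma of the original analysis whenever that lemma holds for all admissible data with constants independent of the initial point.**

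***Index Terms*— Convergence analysis, Kurdyka–Łojasiewicz (KŁ) property, low-rank matrix recovery, nonconvex alternating direction method of multipliers (ADMM), penalty parameter.**

## I. Introduction

Robust principal component analysis, matrix completion, and low-rank representation all explain a data matrix through a low-rank term and a structured error. Zhang et al. [1] treat these tasks together through the model

$$\min\ f(\mathbf X)+g(\mathbf Y)+\frac{\gamma}{2}\|\mathcal A(\mathbf Z)+\mathcal B(\mathbf E)-\mathbf D\|_F^2\quad\text{s.t. }\mathbf Z=\mathbf X,\ \mathbf E=\mathbf Y \tag{1}$$

where $f$ and $g$ may be nonconvex and nonsmooth, $\mathcal A$ and $\mathcal B$ are linear, and $\gamma>0$. Their ADMM updates $\mathbf Z$ and $\mathbf E$ one after the other, either exactly or by linearization. Their main result [1, Th. 2] is the convergence of the whole sequence. The earlier work closest to our proof falls into three groups.

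1) *To obtain descent*, the usual route [1]–[4] bounds the dual increments by the primal ones and shows that the augmented Lagrangian, possibly with correction terms, decreases. Separate estimates then give boundedness and control the subgradient of this function in all of its variables. Themelis and Patrinos [5] shortened this route with the Douglas–Rachford envelope, for a smooth block that is minimized jointly and exactly. Our Lyapunov function extends their envelope to the sequential and linearized updates of [1], which their setting does not include.

2) *To obtain finite length*, one usually applies the KŁ argument of Attouch et al. [6] to the Lyapunov function. Li and Pong [7, Th. 3.6] transferred KŁ exponents from an objective to the objective plus a quadratic term. Lin et al. [8] recently used a KŁ exponent of the objective at one cluster point, for ADMM with a Lipschitz, prox-regular nonsmooth term. Our last step is a direct version of these ideas for a general desingularizing function.

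3) *To express parameter conditions*, one can separate the linear part of an algorithm from its nonlinear part and impose a quadratic inequality on the former. This viewpoint is due to control theory; see Lessard et al. [9] and, for convex ADMM with a quadratic block, Tao [10]. Our penalty condition has this form.

TABLE I. RELATED CONVERGENCE ANALYSES

| Analysis | Update of the smooth block | Decreasing quantity | Linearized updates |
|---|---|---|---|
| [4] | joint, symmetric proximal term | corrected augmented Lagrangian | parallel computation |
| [5] | joint and exact | Douglas–Rachford envelope | not included |
| [1] | sequential | corrected augmented Lagrangian | revised lemmas and potential |
| this work | sequential | objective plus a nonnegative quadratic form | same formulas |

One qualification is needed at the outset. Theorems 1 and 2 of [1] are printed without any lower bound on the penalty parameter, and in that literal form they are false (Example 1). Their proofs are in a supplement that was not available to us and that may impose such a bound. We therefore state a penalty condition, A3, and show in Proposition 3 that the descent inequality of [1, Lemma 2] forces it. This comparison does not depend on the constants chosen in the supplement.

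### A. Notations

All spaces are finite-dimensional and Euclidean, and $\|\cdot\|$ is the Euclidean (Frobenius) norm or the induced operator norm. The symbol $\partial$ denotes the limiting subdifferential. We use three rules for proper lower semicontinuous functions [11, Th. 10.1, Ex. 8.8, Prop. 10.5]:

- $0\in\partial\Psi(w)$ at a minimizer $w$ of $\Psi$;
- $\partial(\Psi+q)=\partial\Psi+\nabla q$ when $q$ is $C^1$;
- the subdifferential of a separable sum is the product of the subdifferentials.

A function $\Psi$ has the *KŁ property* at $\bar w\in\operatorname{dom}\partial\Psi$ if there are $\nu>0$, a neighborhood $U$ of $\bar w$, and a continuous concave $\varphi:[0,\nu)\to[0,\infty)$, with $\varphi(0)=0$ and $\varphi'$ continuous and positive on $(0,\nu)$, such that

$$\varphi'\big(\Psi(w)-\Psi(\bar w)\big)\operatorname{dist}\big(0,\partial\Psi(w)\big)\ge1 \tag{2}$$

whenever $w\in U$ and $0<\Psi(w)-\Psi(\bar w)<\nu$. It is a *KŁ function* if this holds at every point of $\operatorname{dom}\partial\Psi$.

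### B. Contributions

1) Under Assumptions A1 and A2 of [1] and the penalty condition A3, we derive descent and boundedness from one identity for a quadratic form (Lemma 2). No lemma of [1] is used, and the exact and linearized updates are handled at once.

2) Under the same assumptions, we prove finite length from the KŁ property of the objective at one cluster point (Theorem 2). The KŁ hypothesis of [1] implies this one. We need neither a subgradient estimate for the potential along the iterates nor a uniformized KŁ lemma or an abstract convergence theorem.

3) We show that A3 holds above an explicit threshold, that it is necessary for the descent lemma of [1] to hold uniformly in the initial point, and that convergence can fail without it.

*Outline:* Section II states the algorithm and the assumptions. Section III contains the convergence proof. Section IV examines the penalty condition, and Section V concludes.

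## II. Problem Formulation

Group the variables as $u=(\mathbf X,\mathbf Y)$, $z=(\mathbf Z,\mathbf E)$, and $\Lambda=(\Lambda_1,\Lambda_2)$, and put

$$F(u)=f(\mathbf X)+g(\mathbf Y),\qquad h(z)=\frac\gamma2\|\mathcal A(\mathbf Z)+\mathcal B(\mathbf E)-\mathbf D\|^2,\qquad \Phi=F+h.$$

Problem (1) amounts to minimizing $\Phi$. Its augmented Lagrangian [1, eq. (8)] is

$$\mathcal L_\mu(u,z,\Lambda)=F(u)+h(z)+\langle\Lambda,z-u\rangle+\frac\mu2\|z-u\|^2. \tag{3}$$

The assumptions of [1] are the following.

A1: $f$ and $g$ are proper and lower semicontinuous.

A2: $F$ is bounded from below, and $F(u)\to+\infty$ as $\|u\|\to\infty$.

Starting from any $z_0$, $\Lambda_0$, and $\mu_0>0$, Algorithm 1 of [1] generates $\mathcal T_k=(u_k,z_k,\Lambda_k)$ by

$$u_{k+1}\in\operatorname*{argmin}_u\ \mathcal L_{\mu_k}(u,z_k,\Lambda_k) \tag{4}$$

$$\Lambda_{1,k}+\mu_k(\mathbf Z_{k+1}-\mathbf X_{k+1})+\nabla_{\mathbf Z}h(\mathbf Z_k,\mathbf E_k)+P_1(\mathbf Z_{k+1}-\mathbf Z_k)=0 \tag{5}$$

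$$\Lambda_{2,k}+\mu_k(\mathbf E_{k+1}-\mathbf Y_{k+1})+\nabla_{\mathbf E}h(\mathbf Z_{k+1},\mathbf E_k)+P_2(\mathbf E_{k+1}-\mathbf E_k)=0 \tag{6}$$

$$\Lambda_{k+1}=\Lambda_k+\mu_k(z_{k+1}-u_{k+1}),\qquad \mu_{k+1}=\min(\alpha\mu_k,\mu). \tag{7}$$

Step (4) consists of the two proximal steps for $\mathbf X$ and $\mathbf Y$. Its minimum is attained by A1 and A2, and any minimizer may be chosen. In (5) and (6), one of two options is fixed for each block.

- The exact updates [1, eqs. (22), (23)] are $P_1=\gamma\mathcal A^*\mathcal A$ and $P_2=\gamma\mathcal B^*\mathcal B$.
- The linearized updates [1, eqs. (25), (26)] are $P_1=\eta_{\mathbf Z}I$ and $P_2=\eta_{\mathbf E}I$, with $\eta_{\mathbf Z}\ge\gamma\|\mathcal A\|^2/2$ and $\eta_{\mathbf E}\ge\gamma\|\mathcal B\|^2/2$.

In (7), $\alpha>1$ and $\mu$ is the cap on the penalty ($10^6$ in [1]). Hence there is $k_0\ge1$ with $\mu_k=\mu$ for all $k\ge k_0$.

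Let $H$ be the Hessian of $h$, and define

$$H=\gamma\begin{bmatrix}\mathcal A^*\mathcal A&\mathcal A^*\mathcal B\\ \mathcal B^*\mathcal A&\mathcal B^*\mathcal B\end{bmatrix},\qquad P=\begin{bmatrix}P_1&0\\ \gamma\mathcal B^*\mathcal A&P_2\end{bmatrix},\qquad N=H-P,\qquad S=P+P^*-H.$$

For every option, $S=\operatorname{diag}(2P_1-\gamma\mathcal A^*\mathcal A,\ 2P_2-\gamma\mathcal B^*\mathcal B)\succeq0$. The penalty condition is as follows.

A3: For some quadratic form $W$, the form

$$R(x,y)=\frac12\langle(\mu I+S)x,x\rangle-\frac1\mu\|Px+Ny\|^2-W(x)+W(y) \tag{8}$$

is positive definite, that is, $R(x,y)\ge c(\|x\|^2+\|y\|^2)$ for some $c>0$.

A3 does not involve $f$, $g$, $\mathbf D$, or the iterates. By Proposition 2, it holds for the exact updates whenever $\mu>\sqrt2\,\gamma(\|\mathcal A\|^2+\|\mathcal B\|^2)$.

Finally, once $\mu_k=\mu$, the potential functions [1, eqs. (45), (47)] both have the form

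$$\widehat{\mathcal L}(u,z,\Lambda,\tilde z)=\mathcal L_\mu(u,z,\Lambda)+W_0(z-\tilde z) \tag{9}$$

for a quadratic form $W_0$. In [1, eq. (45)], only the $\mathbf E$-component of $\tilde z$ is present.

## III. Main Convergence Results

The proof has four parts.

1) We eliminate the dual variables (Lemma 1).
2) We prove one identity for a quadratic form (Lemma 2).
3) We read off descent, boundedness, and stationarity of the cluster points (Theorem 1).
4) We apply the KŁ inequality to $\Phi$ (Proposition 1 and Theorem 2).

Throughout, we write

$$d_k=z_{k+1}-z_k,\qquad s_k=z_k-u_{k+1},\qquad \varepsilon_k=\big(\|d_k\|^2+\|d_{k-1}\|^2\big)^{1/2}$$

and

$$Q(s,y)=\frac12\langle(\mu I-H)s,s\rangle+\langle Ny,s\rangle+W(y).$$

*Lemma 1:* For any quadratic form $W$, all $k\ge k_0$, and all $u$,

$$\Lambda_k=-\nabla h(z_k)+Nd_{k-1} \tag{10}$$

$$\mathcal L_\mu(u,z_k,\Lambda_k)+W(d_{k-1})=\Phi(u)+Q(z_k-u,d_{k-1}) \tag{11}$$

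$$\mu(s_k+d_k)+Pd_k+Nd_{k-1}=0. \tag{12}$$

*Proof:* For every $k\ge0$, (5)–(7) give

$$\Lambda_{k+1}=-\nabla h(z_k)-Pd_k=-\nabla h(z_{k+1})+Nd_k,$$

which proves (10). Subtracting (10) from the first equality and using (7) gives (12). Since $h$ is quadratic, $h(z_k)=h(u)+\langle\nabla h(z_k),s\rangle-\frac12\langle Hs,s\rangle$ with $s=z_k-u$. Inserting this and (10) into (3) gives (11). ∎

Thus $u_{k+1}$ minimizes $\Phi(u)+Q(z_k-u,d_{k-1})$, and the rest of the iteration is the linear equation (12).

*Lemma 2:* For any quadratic form $W$ and all $s,x,y$, with $w=Px+Ny$,

$$Q(s,y)-Q(s+x,x)=R(x,y)+\frac1\mu\big\langle w-\mu x,\ w+\mu(s+x)\big\rangle. \tag{13}$$

If $W$ is as in A3, then $Q\ge0$.

*Proof:* We have $Hx-Nx+Ny=w$ and $\frac12\langle Hx,x\rangle-\langle Nx,x\rangle=\frac12\langle Sx,x\rangle$. Expanding with these relations, both sides of (13) equal

$$\langle w-\mu x,s\rangle+\frac12\langle(S-\mu I)x,x\rangle+W(y)-W(x).$$

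Now assume A3 and take $x=-s/2$. The two vectors in the inner product of (13) then coincide, so

$$Q(s,y)\ge Q(s/2,-s/2)=\tfrac14Q(s,-s)\qquad\text{for all }y.$$

The choice $y=-s$ gives $Q(s,-s)\ge0$. Hence $Q(s,y)\ge0$ for all $y$. ∎

From now on in this section, $W$ and $c$ are those of A3. For $k\ge k_0$, define

$$V_k=\min_u\big\{\Phi(u)+Q(z_k-u,d_{k-1})\big\}=\Phi(u_{k+1})+Q(s_k,d_{k-1}). \tag{14}$$

*Theorem 1 (Convergence of Subsequences):* Under A1–A3, the following statements hold.

1) The sequence $\{\mathcal T_k\}$ is bounded, and $\sum_k\|\mathcal T_{k+1}-\mathcal T_k\|^2<\infty$.
2) Every cluster point has the form $\mathcal T_*=(u_*,u_*,-\nabla h(u_*))$ with $0\in\partial\Phi(u_*)$, and $V_k\downarrow\Phi(u_*)$. It satisfies the Karush–Kuhn–Tucker (KKT) conditions of (1) and is a critical point of $\mathcal L_\mu$.

*Proof:* Use $u=u_{k+1}$ as a trial point in the minimum defining $V_{k+1}$. By (12), the inner product in (13) vanishes at $(s,x,y)=(s_k,d_k,d_{k-1})$. Therefore

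$$V_{k+1}\le\Phi(u_{k+1})+Q(s_k+d_k,d_k)=V_k-R(d_k,d_{k-1})\le V_k-c\varepsilon_k^2. \tag{15}$$

Since $Q\ge0$ and $h\ge0$, we also have $F(u_{k+1})\le V_k\le V_{k_0}$. By A2, $\{u_k\}$ is bounded, $V_k$ decreases to a finite limit $V_*$, and $\sum_k\varepsilon_k^2<\infty$.

By (12), $\|s_k\|=O(\varepsilon_k)$. So $z_k=u_{k+1}+s_k$ is bounded, and then so is $\Lambda_k$ by (10). For $k>k_0$, the three components of $\mathcal T_{k+1}-\mathcal T_k$ are $d_{k-1}-s_k+s_{k-1}$, $d_k$, and $\mu(s_k+d_k)$. Hence

$$\|\mathcal T_{k+1}-\mathcal T_k\|=O(\varepsilon_k+\varepsilon_{k-1}), \tag{16}$$

which proves 1).

Let $\mathcal T_{k_j}\to\mathcal T_*$ and $u_*=\lim_j z_{k_j}$. Since $s_k$ and $d_k$ tend to zero, both $u_{k_j}$ and $u_{k_j+1}$ tend to $u_*$, and $\Lambda_{k_j}\to-\nabla h(u_*)$ by (10). Lower semicontinuity and (14) give, for every $u$,

$$\Phi(u_*)\le\liminf_j\Phi(u_{k_j+1})\le V_*\le\Phi(u)+Q(u_*-u,0).$$

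Taking $u=u_*$ shows that $V_*=\Phi(u_*)$. Thus $u_*$ minimizes the right-hand side. The quadratic term has zero gradient at $u_*$, so $0\in\partial\Phi(u_*)$. In components,

$$\Lambda_*\in\partial f(\mathbf X_*)\times\partial g(\mathbf Y_*),\qquad\Lambda_*+\nabla h(z_*)=0,\qquad z_*=u_*.$$

These are the KKT conditions, and they are equivalent to $0\in\partial\mathcal L_\mu(\mathcal T_*)$. ∎

The next observation reduces the KŁ hypothesis of [1] to one on the objective.

*Proposition 1:* Under A1, if a potential of the form (9) is a KŁ function, then so is $\Phi$.

*Proof:* The map $\iota(u)=(u,u,-\nabla h(u),u)$ is continuous. Direct evaluation gives

$$\widehat{\mathcal L}(\iota(u))=\Phi(u),\qquad\partial\widehat{\mathcal L}(\iota(u))=\partial\Phi(u)\times\{0\}\times\{0\}\times\{0\}.$$

Hence (2) for $\widehat{\mathcal L}$ at $\iota(\bar u)$, restricted to the range of $\iota$, is (2) for $\Phi$ at $\bar u$. The same argument applies when $\tilde z$ has only an $\mathbf E$-component. ∎

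*Theorem 2 (Convergence of the Whole Sequence):* Assume A1–A3. Suppose that the potential (9) is a KŁ function or, more generally, that $\Phi$ has the KŁ property at $u_*$ for one cluster point $\mathcal T_*$. Then

$$\sum_{k=1}^\infty\|\mathcal T_{k+1}-\mathcal T_k\|<\infty,$$

and $\mathcal T_k$ converges to a critical point of $\mathcal L_\mu$.

*Proof:* By Theorem 1 and Proposition 1, in either case there is a cluster point for which $\Phi$ satisfies (2) at $u_*$, with some $\nu$, $U$, and $\varphi$. Put

$$t_k=V_k-\Phi(u_*),\qquad\delta_k=\Phi(u_{k+1})-\Phi(u_*),$$

so that $t_k\downarrow0$. Optimality in (14) gives $(\mu I-H)s_k+Nd_{k-1}\in\partial\Phi(u_{k+1})$. Since $Q\ge0$ and $\|s_k\|=O(\varepsilon_k)$, there is $C\ge2$ such that, for $k\ge k_0$,

$$\delta_k\le t_k\le\delta_k+C\varepsilon_k^2,\qquad\operatorname{dist}\big(0,\partial\Phi(u_{k+1})\big)\le C\varepsilon_k. \tag{17}$$

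Let $\psi(t)=\varphi(t/2)+\sqrt t$, which is concave and increasing on $[0,\nu)$. We claim that

$$\varepsilon_k\le\frac{2C}{c}\big(\psi(t_k)-\psi(t_{k+1})\big)\qquad\text{whenever }u_{k+1}\in U\text{ and }t_k<\nu. \tag{18}$$

We may assume $\varepsilon_k>0$, and then $t_k>0$ by (15). There are two cases.

- If $t_k\le2C\varepsilon_k^2$, then $\varepsilon_k\psi'(t_k)\ge\varepsilon_k/(2\sqrt{t_k})\ge1/(2\sqrt{2C})\ge1/(2C)$.
- Otherwise, (17) gives $t_k/2<\delta_k<\nu$. As $\varphi'$ is nonincreasing, (2) and (17) give $\varepsilon_k\psi'(t_k)\ge\frac12\varepsilon_k\varphi'(\delta_k)\ge1/(2C)$.

In both cases, concavity and (15) yield

$$\psi(t_k)-\psi(t_{k+1})\ge c\varepsilon_k^2\,\psi'(t_k)\ge\frac{c\,\varepsilon_k}{2C},$$

which is (18).

Choose $\rho>0$ so that $U$ contains the ball of radius $2\rho$ about $u_*$. Since $u_*$ is a cluster point of $\{z_k\}$, we can choose $n\ge k_0$ such that $t_k<\nu$ and $\|s_k\|<\rho$ for all $k\ge n$, and

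$$\|z_n-u_*\|+\frac{2C}{c}\psi(t_n)<\rho.$$

Suppose that $z_n,\dots,z_m$ lie within $\rho$ of $u_*$. Then $u_{k+1}\in U$ for $n\le k\le m$, and summing (18) gives

$$\sum_{k=n}^m\varepsilon_k\le\frac{2C}{c}\psi(t_n).$$

Since $\|d_k\|\le\varepsilon_k$, the point $z_{m+1}$ also lies within $\rho$ of $u_*$. By induction, the last bound holds for every $m\ge n$. By (16), $\{\mathcal T_k\}$ has finite length. Its limit is critical by Theorem 1. ∎

*Remark 1:* The experiments of [1] also increase $\gamma$ geometrically up to a cap. Both theorems cover this schedule if A3 holds for the final values, since one can restart the index once $\gamma$ and $\mu_k$ are constant.

## IV. Verification and Role of the Penalty Condition

Both propositions below use the following fact. If some $W_0$ in place of $W$ gives

$$R(x,y)\ge c_0\|x\|^2\quad\text{for all }x,y,\ \text{with }c_0>0, \tag{19}$$

then A3 holds with $W=W_0+\frac{c_0}2\|\cdot\|^2$ and $c=c_0/2$.

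*Proposition 2 (Explicit Threshold):* Let $a=\gamma\|\mathcal A\|^2$ if the $\mathbf Z$-update is exact and $a=2\eta_{\mathbf Z}$ if it is linearized. Define $b$ in the same way from $\mathcal B$ and $\eta_{\mathbf E}$. Then A3 holds whenever $\mu>\sqrt2\,(a+b)$.

*Proof:* Let $p_i=\|P_i\|$, $n_1=\|\gamma\mathcal A^*\mathcal A-P_1\|$, and $n_2=\|\gamma\mathcal B^*\mathcal B-P_2\|$. For every option,

$$p_1+n_1\le a,\qquad p_2+n_2\le b,\qquad\gamma\|\mathcal A^*\mathcal B\|\le\sqrt{ab}.$$

The Cauchy–Schwarz inequality bounds the two blocks of $w=Px+Ny$ as follows:

$$\|w_1\|^2\le\big(p_1\|x_1\|+n_1\|y_1\|+\sqrt{ab}\,\|y_2\|\big)^2\le(a+b)\big(p_1\|x_1\|^2+n_1\|y_1\|^2+a\|y_2\|^2\big)$$

$$\|w_2\|^2\le\big(\sqrt{ab}\,\|x_1\|+p_2\|x_2\|+n_2\|y_2\|\big)^2\le(a+b)\big(b\|x_1\|^2+p_2\|x_2\|^2+n_2\|y_2\|^2\big).$$

Take $W_0(y)=\frac{a+b}\mu\big(n_1\|y_1\|^2+(a+n_2)\|y_2\|^2\big)$. Adding the two bounds gives

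$$\frac1\mu\|w\|^2+W_0(x)-W_0(y)\le\frac{(a+b)^2}\mu\|x\|^2.$$

Since $S\succeq0$, (19) holds with $c_0=\mu/2-(a+b)^2/\mu>0$. ∎

We next compare A3 with the analysis in [1]. When $\mu_k\equiv\mu$, the descent inequality [1, eq. (46)] at $k=1$ reads

$$\mathcal L_\mu(\mathcal T_2)+W_0(d_1)+c_0\|d_1\|^2\le\mathcal L_\mu(\mathcal T_1)+W_0(d_0), \tag{20}$$

after its two positive constants are replaced by their minimum $c_0$.

*Proposition 3 (The Descent Lemma of [1] Forces A3):* Let $\mu_k\equiv\mu$ and $\mathbf D=0$, and let $f$ be the nuclear norm and $g$ the $L_1$-norm. If there are a quadratic form $W_0$ and $c_0>0$ such that (20) holds for every initial point, then A3 holds.

*Proof:* Given $x$ and $y$, set

$$s=-x-\frac1\mu(Px+Ny),\qquad z_0=s-y,\qquad\Lambda_0=-Hz_0-Py-\mu s.$$

Take $(x,y)$ small. The proximal map of a norm vanishes near the origin, so $u_1=0$. Equations (5) and (6) become

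$$\Lambda_0+\mu(z_0+d_0)+Hz_0+Pd_0=0.$$

The operator $\mu I+P$ is block triangular with positive definite diagonal blocks, so $d_0=y$ is the only solution, and $z_1=s$. Now $z_1$ and $\Lambda_1$ are small as well, so $u_2=0$ and $s_1=s$. Then (12) gives $d_1=x$.

Apply (11) and (13) with $W=W_0$. Since $u_1=u_2$ and the inner product in (13) vanishes,

$$\mathcal L_\mu(\mathcal T_1)+W_0(y)-\mathcal L_\mu(\mathcal T_2)-W_0(x)=Q(s,y)-Q(s+x,x)=R(x,y).$$

Thus (20) gives (19) for small $(x,y)$, and for all $(x,y)$ by homogeneity. ∎

*Remark 2:* Consider any condition on $(\mu,\gamma,\mathcal A,\mathcal B,\eta_{\mathbf Z},\eta_{\mathbf E})$ under which [1, Lemma 2] holds at the constant penalty $\mu$, for all admissible $f$, $g$, and $\mathbf D$, with constants independent of the initial point. By Proposition 3, that condition implies A3. Theorem 2 therefore covers the whole parameter range in which this lemma is valid. We do not claim that A3 is necessary for the convergence of each individual problem.

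*Example 1 (Failure Without A3):* Take $1\times1$ matrices, exact updates, and

$$\mathcal A=\mathcal B=I,\quad\mathbf D=23,\quad\gamma=\mu_k=\mu=10^6,\quad f(\mathbf X)=15\mu|\mathbf X|,\quad g(\mathbf Y)=56\mu|\mathbf Y|^{1/2}.$$

These are multiples of the nuclear norm and the $L_{1/2}$ penalty, and $10^6$ is the cap used in [1] for both $\gamma$ and $\mu_k$. A1 and A2 hold. The potential is proper, lower semicontinuous, and semialgebraic, and every such function is a KŁ function [12, Th. 3]. Nevertheless, the algorithm has the orbit shown in Table II.

TABLE II. A TWO-CYCLE OF THE ALGORITHM

| $k$ | $\mathbf X_k$ | $\mathbf Y_k$ | $\mathbf Z_k$ | $\mathbf E_k$ | $\Lambda_{1,k}/\mu$ | $\Lambda_{2,k}/\mu$ |
|---|---|---|---|---|---|---|
| even | 0 | 16 | 2 | 10 | 15 | 11 |
| odd | 2 | 0 | 0 | 6 | 13 | 17 |

To check the table, note first that the $\mathbf X$-update is soft thresholding at $15$. It sends $17$ to $2$ and $13$ to $0$.

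The $\mathbf Y$-update minimizes $112|t|^{1/2}+t^2-2\tau t$, where $\tau=\mathbf E_k+\Lambda_{2,k}/\mu\in\{21,23\}$. A minimizer is nonnegative, so write $t=r^2$ with $r\ge0$.

- For $\tau=21$, the function is $r(r^3-42r+112)$. The cubic factor is at least $112-28\sqrt{14}>0$, so the unique minimizer is $t=0$.
- For $\tau=23$, the function is $(r-4)^2(r^2+8r+2)-32$, so the unique minimizer is $t=16$.

The remaining entries follow from (7) and

$$\mathbf Z_{k+1}=\tfrac12\big(\mathbf X_{k+1}-\Lambda_{1,k}/\mu+23-\mathbf E_k\big),\qquad\mathbf E_{k+1}=\tfrac12\big(\mathbf Y_{k+1}-\Lambda_{2,k}/\mu+23-\mathbf Z_{k+1}\big).$$

Along this orbit, $|\mathbf Z_k-\mathbf X_k|=2$ and $|\mathbf E_k-\mathbf Y_k|=6$. The sequence does not converge, and neither cluster point is feasible. Hence Theorems 1 and 2 of [1] both require a penalty condition.

## V. Conclusion

Once its dual variables are eliminated, the ADMM of [1] alternates a minimization of $\Phi+Q$ with a linear step. Under A1–A3, identity (13) shows both that the linear step decreases $Q$ and that $Q$ is nonnegative. This gives boundedness and stationarity of all cluster points, and the KŁ property of $\Phi$ at one of them gives finite length. The argument is the same for exact and linearized updates. The penalty condition A3 cannot be deleted, and it is already required for the descent lemma of the original analysis to hold uniformly in the initial point.
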